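# Subpixel Recovery of Shapes From Pixels With General Sampling Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A binary shape can be reconstructed from its gray-scale pixels by minimizing the perimeter over consistent shapes, or by minimizing the total variation over consistent images. We determine how far these reconstructions are from the true shape. Our main result is an error bound that holds for every set of finite perimeter, in every dimension and at every sampling period $T$. It needs no boundary model, no source condition and no Strang–Fix condition. For shapes of bounded curvature, the minimum-perimeter shape has error $O(T^2)$ for every bounded, non-negative, compactly supported kernel without blind spots, and no method does better. For a large class of kernels, which includes every sufficiently oversampled $C^1$ kernel of this type, the convex relaxation has error $O(T^{3/2})$. One step of smoothing and thresholding turns its output into a shape with the optimal error $O(T^2)$. We also show that the exponent $3/2$ is sharp. In particular, a high sampling density does not force the relaxation to have a binary solution.

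## I. Introduction

A camera replaces a continuous scene with finitely many local averages. When the scene is a bright object on a dark background, the averages taken across the boundary are gray. These gray values carry information about where the boundary lies inside a pixel. Interpolation wastes this information: with sampling period $T$, it spreads the boundary over a strip of width about $T$ and makes an $L^1$ error of that order. We call a reconstruction *subpixel accurate* if its error is $o(T)$.

Fatemi, Amini, Baboulaz and Vetterli [1] proposed to select, among all shapes that reproduce the pixels, one of least perimeter. They relaxed this non-convex problem to the minimization of the total variation (TV). The appeal of the method is that it assumes no model for the boundary and no special structure of the point spread function (PSF). They introduced a condition on the data, called reducibility, that is meant to make the relaxation exact, and they interpreted it as a requirement on the sampling density. They did not estimate the distance between the reconstruction and the shape that was photographed. In this paper, we prove such a sampling theorem, with sharp rates.

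### A. Related Works

Exact recovery is known for parametric families of boundaries, such as zero sets of trigonometric or algebraic polynomials [2]–[4]. These results need Fourier data or kernels with suitable reproduction properties.

For general smooth boundaries, the closest results are those of Cohen, Dolbeault, Mula and Somacal [5]. They treat the box kernel and obtain the error $O(T^2)$ for $C^2$ shapes by local non-convex fitting of half-planes. Higher orders for smoother boundaries, again with the box kernel, are obtained in [6]. For general PSFs, Svane [7] studies local estimators of the surface area, without reconstructing the set.

For TV regularization, De Castro, Duval and Petit [8] prove stable recovery of shapes under a non-degenerate source condition. This hypothesis already requires the true image to solve the noiseless problem. Holler and Wirth [9] prove exact recovery of images with axis-parallel edges from Fourier data, using the anisotropic TV. We know of no earlier subpixel error bound for the method of [1] that covers general shapes and kernels.

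Our proofs borrow three ideas. The excess is due to De Giorgi (see [10]). Comparing the gradient of an image with a fixed vector field underlies the Bregman distance estimates of [11] and the relative entropy method of [12]. Our edge detectors are analogues of the dual certificates with quadratic or higher-order growth used in spike super-resolution [13], [14].

### B. Contributions

We measure the complexity of a shape by its *excess*, the amount of perimeter that it loses when blurred over a fixed number of pixels. Theorem 1 bounds the $L^1$ reconstruction errors by constant multiples of

$$T\,\mathrm{Per}^{1/2}\,\mathrm{Exc}^{1/2}\qquad\text{and}\qquad T\,\mathrm{Per}^{3/4}\,\mathrm{Exc}^{1/4}.$$

The first bound applies to the minimum-perimeter shape and to a simple rounding of the TV minimizer. The second applies to the TV minimizer itself. The theorem also covers noisy pixels and approximate minimizers.

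The bounds for the relaxation require the kernel to distinguish a sharp straight edge from a blurred one. This condition concerns only the camera, and we verify it for broad classes of kernels. Without it, the relaxation is still subpixel accurate, unless a positive fraction of the boundary faces a lattice direction (Theorem 2).

Theorem 3 shows that both exponents are sharp. Thus, for smooth shapes, convexity costs half of the gain over interpolation, and rounding recovers the loss.

### C. Organization of the paper

Section II sets up the problem, and Section III reviews the excess. Section IV contains the error bounds and the condition on the kernel. Section V gives the matching lower bounds, and Section VI concludes. The main local lemma is proved in the Appendix.

## II. Problem Definition

Images are functions on the torus $\Omega=(\mathbb R/\mathbb Z)^n$, $n\ge2$, which we identify with periodic functions on $\mathbb R^n$. With $m$ pixels per side and $T=1/m$, the pixels of an image $I$ are

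$$d_k(I)=\int_{\mathbb R^n}T^{-n}\phi\Big(\frac xT-k\Big)I(x)\,dx,\qquad k\in\mathbb Z^n. \tag{1}$$

Sums over $k$ with no stated range run over one period.

**Definition 1.** A kernel $\phi$ is *admissible* if it is bounded, non-negative and compactly supported, $\int\phi=1$, and $\sum_{k\in\mathbb Z^n}\phi(x-k)\ge c_0>0$ almost everywhere.

The last requirement says that the sensor has no blind spots.

We write $DI$ for the gradient measure of $I\in BV(\Omega)$, and set $TV(I)=|DI|(\Omega)$. A *shape* is any set $\mathcal S$ with $\mathrm{Per}(\mathcal S)=TV(\chi_{\mathcal S})<\infty$. Its inner normal is defined by $D\chi_{\mathcal S}=\nu_{\mathcal S}|D\chi_{\mathcal S}|$. We use compactness, lower semicontinuity, mollification and the Poincaré inequality in $BV$ as in [15].

An image is *consistent* if it has the same pixels as $\chi_{\mathcal S}$. The two problems of [1] are

$$\min\{\mathrm{Per}(E):\ \chi_E\text{ is consistent}\}, \tag{$P_0$}$$

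$$\min\{TV(I):\ I\ge0\text{ is consistent}\}. \tag{$P_1$}$$

Both have solutions by compactness, and both values are at most $\mathrm{Per}(\mathcal S)$. Periodicity is only a convenience. If $\mathcal S$ stays a few pixels away from the frame of the unit cube, the zero pixels force every feasible image to vanish near the frame.

We denote open balls by $B_\rho(x)$, with $B_\rho=B_\rho(0)$. We fix an integer $r\ge n+1$ with $\operatorname{supp}\phi\subset B_r$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\phi$ and $n$. Working in *pixel units* means rescaling so that $T=1$ and $\Omega$ has side $m$. In these units,

$$\|u\|_{L^1(B_r)}\le C\big(|Du|(B_r)+|d_0(u)|\big). \tag{2}$$

This follows from the Poincaré inequality, because the mean $\bar u$ of $u$ over $B_r$ satisfies $|\bar u-d_0(u)|\le\|\phi\|_\infty\|u-\bar u\|_{L^1(B_r)}$.

Finally, fix a smooth radial function $K$ with $\int K=1$ that is positive on $B_1$ and zero elsewhere. Put $K_\rho=\rho^{-n}K(\cdot/\rho)$. The *rounding* of an image $I$ is the set

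$$\widehat{\mathcal S}(I)=\{K_T*I>1/2\}.$$

## III. The Excess of a Shape

For a vector or a continuous vector field $z$ with $|z|\le1$, define the non-negative measure

$$e_z[u]=|Du|-z\cdot Du.$$

If $Du=\omega|Du|$ with $|\omega|=1$, and $\nu$ is a unit vector, then

$$e_\nu[u]=\tfrac12|\omega-\nu|^2\,|Du|. \tag{3}$$

De Giorgi's excess of $\mathcal S$ in a ball is

$$X(x,\rho)=\min_{|\nu|=1}e_\nu[\chi_{\mathcal S}](B_\rho(x))=|D\chi_{\mathcal S}|(B_\rho(x))-|D\chi_{\mathcal S}(B_\rho(x))|.$$

**Definition 2.** The *excess of $\mathcal S$ at scale $\rho$* is

$$\mathrm{Exc}_\rho(\mathcal S)=\frac1{|B_\rho|}\int_\Omega X(x,\rho)\,dx=\mathrm{Per}(\mathcal S)-TV\Big(\frac{\chi_{B_\rho}}{|B_\rho|}*\chi_{\mathcal S}\Big).$$

For $0<\alpha\le1$, we call $\mathcal S$ a *$C^{1,\alpha}$ shape with constant $M$* if it is an open set of class $C^1$ and

$$|\nu_{\mathcal S}(x)-\nu_{\mathcal S}(y)|\le M|x-y|^\alpha\qquad\text{for all }x,y\in\partial\mathcal S.$$

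A *shape with corners* is a planar shape bounded by finitely many $C^{1,1}$ arcs that meet only at their endpoints, at non-zero angles.

**Lemma 1.** *For every shape, $\mathrm{Exc}_\rho(\mathcal S)\to0$ as $\rho\to0$. For a $C^{1,\alpha}$ shape, $\mathrm{Exc}_\rho(\mathcal S)\le2M^2\rho^{2\alpha}\mathrm{Per}(\mathcal S)$. For a shape with corners, $\mathrm{Exc}_\rho(\mathcal S)=O(\rho)$.*

**Proof.** The first claim follows from the lower semicontinuity of $TV$. For the second, take for $\nu$ the normal at any boundary point in the ball. By (3), $X(x,\rho)\le2M^2\rho^{2\alpha}|D\chi_{\mathcal S}|(B_\rho(x))$, and we integrate in $x$. For the third, the same estimate holds with $\alpha=1$ outside an $O(\rho)$-neighborhood of the corners. That neighborhood has area $O(\rho^2)$, and $X=O(\rho)$ on it. ∎

## IV. Consistent Shape Recovery

### A. Theoretical Results

We first describe how a test function responds to a straight edge. Fix a unit vector $\nu$ and a position $t_0$. For a compactly supported Lipschitz function $F$, define its projection and its *edge response* by

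$$\mathcal R_\nu F(t)=\int_{\nu\cdot x=t}F,\qquad W_F(t)=\int_{t_0}^t\mathcal R_\nu F(s)\,ds.$$

Let $H(t)=\mathbf 1_{t>t_0}$, and let $U$ be the distribution function of a compactly supported probability measure $\mu$. We think of $U$ as a blurred edge. Fubini's theorem gives

$$\int F(x)\,(H-U)(\nu\cdot x)\,dx=\int W_F\,d\mu. \tag{4}$$

**Definition 3.** An admissible Lipschitz kernel is *resolving* if there is $\Lambda$ with the following property. For every unit vector $\nu$ and every $|t_0|\le1$, some combination $v=\sum_{|k|\le\Lambda}c_k\phi(\cdot-k)$ with $|c_k|\le\Lambda$ satisfies

$$W_v(t)\ge\min(|t-t_0|,1)^2\qquad\text{for all }t.$$

We call $v$ a *detector* for the edge $(\nu,t_0)$.

For each $\nu$, we fix a signed coordinate vector $q$ with

$$a:=\nu\cdot q\in[n^{-1/2},1]. \tag{5}$$

Translating by multiples of $q$ gives detectors for every $t_0$, which use lattice points with $|k|\le\Lambda+\sqrt n|t_0|$. Examples of resolving kernels are given in Section IV-B.

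**Theorem 1.** *Let $\phi$ be admissible. There are constants $R$ and $C$ such that the following holds for every $m$, every shape $\mathcal S$ and every $I\in BV(\Omega)$. Put $P=\mathrm{Per}(\mathcal S)$ and*

$$\mathcal E=\mathrm{Exc}_{RT}(\mathcal S)+T^{n-1}\sum_k|d_k(I-\chi_{\mathcal S})|+\big(TV(I)-P\big)_+ .$$

*(a) If $I$ takes only the values $0$ and $1$, then*

$$\|I-\chi_{\mathcal S}\|_{L^1}\le CT\big(\sqrt{P\mathcal E}+\mathcal E\big).$$

*(b) If $\phi$ is resolving and $I$ is arbitrary, then*

$$\|I-\chi_{\mathcal S}\|_{L^1}\le CT\big(P^{3/4}\mathcal E^{1/4}+\mathcal E\big),\qquad |\widehat{\mathcal S}(I)\,\triangle\,\mathcal S|\le CT\big(\sqrt{P\mathcal E}+\mathcal E\big).$$

*In both cases, $TV(I)\ge P-C\mathcal E$.*

The proof rests on a local estimate, which we state in pixel units and prove in the Appendix. Let $u,\chi\in BV_{\rm loc}(\mathbb R^n)$, with $\chi$ binary, and let $\nu$ be a unit vector. For a radius $\ell$, put

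$$p=|D\chi|(B_\ell),\qquad e=\big(e_\nu[u]+e_\nu[\chi]\big)(B_\ell),$$

$$\xi=\sum_{|k|\le\ell}|d_k(u-\chi)|,\qquad \delta=\sqrt{pe}+e+\xi .$$

Let $G_{\eta,N}$ be the set of unit vectors $\nu$ such that every point of $[-6r,6r]$ is at distance less than $\eta$ from $\{\nu\cdot k:k\in\mathbb Z^n,\ |k|\le N\}$.

**Lemma 2.** *For an admissible $\phi$, there are $\ell\ge5r$ and $C$ with the following properties.*

*(i) $\|u-\chi\|_{L^1(B_r)}\le C(p+e+\xi)$.*

*(ii) If $u$ is binary, then $\|u-\chi\|_{L^1(B_r)}\le C\delta$.*

*(iii) If $\phi$ is resolving, then $\|u-\chi\|_{L^1(B_r)}\le C(\sqrt{p\delta}+\delta)$. Moreover, there is a half-space indicator $H$ such that*

$$\|\chi-H\|_{L^1(B_r)}\le C\delta,\qquad\Big|\int F\,(u-H)\Big|\le C\,\mathrm{Lip}(F)\,\delta$$

*for every Lipschitz $F$ that vanishes outside $B_r$.*

*(iv) For $0<\eta<1$ and $N\ge1$, there are $\ell'\ge\ell$ and $C'$, depending also on $\eta$ and $N$, such that for $\nu\in G_{\eta,N}$,*

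$$\|u-\chi\|_{L^1(B_r)}\le C\eta\,|D\chi|(B_{5r})+C'\delta'.$$

*Here $\delta'$ is $\delta$ computed with the radius $\ell'$.*

**Proof of Theorem 1.** The statement is invariant under rescaling, so we use pixel units. Write $\chi=\chi_{\mathcal S}$. We apply Lemma 2 with $u=I$ around each lattice point $k$, choosing the direction $\nu_k$ that minimizes $e$. Call the resulting quantities $p_k,e_k,\xi_k,\delta_k$. The windows $B_\ell(k)$ have bounded overlap, so $\sum p_k\le CP$ and $\sum\xi_k\le C\mathcal E$. The main task is to show that $\sum e_k\le C\mathcal E$.

*Step 1: a smooth normal field.* Let $\rho\ge\ell$ be a constant to be chosen, and set $R=5\rho$. Until $\rho$ is fixed, $C$ does not depend on it. Let $w(x)$ be the unit vector in the direction of $D\chi(B_{5\rho}(x))$, or a fixed unit vector where this vanishes. Then

$$e_{w(x)}[\chi](B_{5\rho}(x))=X(x,5\rho).$$

Put $z=K_{3\rho}*w$, so that $|z|\le1$, and

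$$Y=e_z[I](\Omega)+e_z[\chi](\Omega).$$

By Fubini's theorem,

$$e_z[\chi](\Omega)=\int_\Omega\int K_{3\rho}(y-x)\,de_{w(x)}[\chi](y)\,dx\le\frac C{\rho^n}\int_\Omega X(x,5\rho)\,dx\le C\mathcal E. \tag{6}$$

Since $\nu_k$ is optimal, $e_k$ is at most the average over $x\in B_\rho(k)$ of $(e_{w(x)}[I]+e_{w(x)}[\chi])(B_\ell(k))$. For such $x$ and for $y\in B_\ell(k)$, we have $|B_\rho|^{-1}\le CK_{3\rho}(y-x)$. The measures involved are non-negative, so $e_k\le C(e_z[I]+e_z[\chi])(B_\ell(k))$. Hence

$$\sum_ke_k\le CY. \tag{7}$$

*Step 2: the field varies little near the boundary.* Let $\kappa_k=\sup_{B_r(k)}(|\nabla z|+|\nabla^2z|)$. The derivatives of $K_{3\rho}$ have zero integral. Therefore, for every constant vector $\omega$,

$$\kappa_k^2\le\frac C{\rho^{2}|B_{4\rho}|}\int_{B_{4\rho}(k)}|w(x)-\omega|^2\,dx.$$

Taking $\omega=0$ gives $\kappa_k\le C/\rho$. Next, take $\omega=\nu_{\mathcal S}(y)$ and integrate over $y\in B_\ell(k)$ against $|D\chi|$. For $x\in B_{4\rho}(k)$ we have $B_\ell(k)\subset B_{5\rho}(x)$, so (3) gives

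$$\kappa_k^2p_k\le\frac C{\rho^2|B_{4\rho}|}\int_{B_{4\rho}(k)}X(x,5\rho)\,dx.$$

Summing over $k$, we obtain

$$\sum_k\kappa_k^2p_k\le C\rho^{n-2}\mathcal E. \tag{8}$$

*Step 3: absorption.* Integration by parts gives

$$Y=TV(I)-P+2e_z[\chi](\Omega)+\int_\Omega(I-\chi)\operatorname{div}z. \tag{9}$$

Split $\operatorname{div}z$ using the partition of unity formed by the tensor-product hat functions. The piece at $k$ vanishes outside $B_r(k)$ and has Lipschitz constant at most $C\kappa_k$. Apply Lemma 2(ii) in case (a) and Lemma 2(iii) in case (b). Together with (7), (8) and the Cauchy–Schwarz inequality, this yields

$$\Big|\int_\Omega(I-\chi)\operatorname{div}z\Big|\le C\sum_k\kappa_k\delta_k\le C\sqrt{\rho^{n-2}\mathcal EY}+\frac C\rho\,(Y+\mathcal E). \tag{10}$$

Fix $\rho$ so that the last coefficient is at most $1/2$. Then (6), (9) and (10) give $Y\le C\mathcal E+C\sqrt{\mathcal EY}$. Since $Y$ is finite, $Y\le C\mathcal E$. Inserting this in (9) and (10) gives $P-TV(I)\le C\mathcal E$. By (7),

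$$\sum_ke_k\le C\mathcal E,\qquad\sum_k\delta_k\le C\big(\sqrt{P\mathcal E}+\mathcal E\big). \tag{11}$$

*Step 4: the errors.* Summing Lemma 2(ii) over $k$ proves (a). Summing Lemma 2(iii) gives

$$\|I-\chi\|_{L^1}\le C\Big(P\sum_k\delta_k\Big)^{1/2}+C\sum_k\delta_k.$$

The first bound in (b) follows from (11) and the inequality $\sqrt{P\mathcal E}\le P^{3/4}\mathcal E^{1/4}+\mathcal E$.

For the rounding, let $H=\mathbf 1_{\nu\cdot x>t_0}$ be the half-space indicator given by Lemma 2(iii) at $k$. Let $h(t)=\int_{x_1<t}K$, and note that $h(0)=1/2$ and $|h(t)-1/2|\ge c\min(|t|,1)$. For $y$ in the unit cube centered at $k$, the choice $F=K(y-\cdot)$ gives

$$|K*I(y)-h(\nu\cdot y-t_0)|\le C\delta_k.$$

Thus the indicator of $\widehat{\mathcal S}(I)$ can differ from $H$ at $y$ only if $\min(|\nu\cdot y-t_0|,1)\le C\delta_k$. Such points fill a part of the cube of measure at most $C\delta_k$. The same bound holds for the points where $H\ne\chi$. Summing over $k$ completes the proof. ∎

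Every solution of $(P_0)$ or $(P_1)$ has $\mathcal E=\mathrm{Exc}_{RT}(\mathcal S)$, which gives the following rates.

**Corollary 1.** *Let $\phi$ be admissible, and resolving in the statements about $(P_1)$. All solutions obey the following $L^1$ error bounds. The last column bounds the difference between $\mathrm{Per}(\mathcal S)$ and the optimal value.*

| Shape | $(P_0)$ and rounded $(P_1)$ | $(P_1)$ | Perimeter |
|---|---|---|---|
| finite perimeter | $o(T)$ | $o(T)$ | $o(1)$ |
| with corners | $O(T^{3/2})$ | $O(T^{5/4})$ | $O(T)$ |
| $C^{1,\alpha}$ | $O(T^{1+\alpha})$ | $O(T^{1+\alpha/2})$ | $O(T^{2\alpha})$ |

*For a planar $C^{1,1}$ shape and small $T$, the rounding of any solution of $(P_1)$ is homeomorphic to $\mathcal S$. Its boundary is smooth and lies within Hausdorff distance $O(T^{3/2})$ of $\partial\mathcal S$.*

**Proof.** The table follows from Theorem 1 and Lemma 1.

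For the last claim, use pixel units. Then $\mathcal E=O(T)$ and $p_k=O(1)$, so (11) gives $\delta_k=O(\sqrt T)$ for every $k$. Apply Lemma 2(iii) to $K(y-\cdot)$ and to its first derivatives. This gives $\|K*(I-\chi)\|_{C^1}=O(\sqrt T)$.

At distance at least $1$ from $\partial\mathcal S$, we have $K*\chi=\chi$. The rescaled boundary has curvature $O(T)$. Hence, along each normal segment $|t|\le1$, the function $K*\chi$ is within $O(T)$ of $h(t)$ in $C^1$. Since $h'>0$ on $(-1,1)$, the function $K*I$ crosses $1/2$ exactly once on each segment. The crossing is transversal and occurs at $t=O(\sqrt T)$. Thus $\partial\widehat{\mathcal S}(I)$ is a smooth curve and a normal graph of that height over $\partial\mathcal S$. ∎

Our next result applies to the relaxation with any admissible kernel.

**Theorem 2.** *Let $\phi$ be admissible. Suppose that, $|D\chi_{\mathcal S}|$-almost everywhere, $\nu_{\mathcal S}$ is not parallel to a non-zero vector of $\mathbb Z^n$. Then any solutions $I_T$ of $(P_1)$ satisfy $\|I_T-\chi_{\mathcal S}\|_{L^1}=o(T)$.*

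The distribution of the normal has at most countably many atoms. Hence, for a shape contained in a ball inside the unit cube, the hypothesis holds after almost every rotation.

**Proof.** Write $\chi=\chi_{\mathcal S}$ and $P=\mathrm{Per}(\mathcal S)$, and fix $\eta\in(0,1)$. If $\nu$ is not parallel to a lattice vector, the group $\nu\cdot\mathbb Z^n$ is dense in $\mathbb R$. So $\nu\in G_{\eta,N}$ for large $N$. These sets are open and increase with $N$. We can therefore choose $N$ and a compact set $G\subset G_{\eta,N}$ with

$$|D\chi|(\{\nu_{\mathcal S}\notin G\})\le\eta.$$

Choose $\theta>0$ so that all unit vectors within distance $\theta$ of $G$ lie in $G_{\eta,N}$.

In the original units, let $e_k$ be the minimum of $(e_\nu[I_T]+e_\nu[\chi])(B_{\ell'T}(Tk))$ over unit vectors $\nu$, attained at $\nu_k$. This is also the minimum over $|\nu|\le1$. For any smooth field $z$ with $|z|\le1$, the choice $\nu=z(Tk)$ gives

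$$\sum_ke_k\le C'\big(e_z[I_T](\Omega)+e_z[\chi](\Omega)+T\,\mathrm{Lip}(z)\,P\big).$$

By (2), $\|I_T-\chi\|_{L^1}\le CTP$. Together with $TV(I_T)\le P$, this implies $\limsup_{T\to0} e_z[I_T](\Omega)\le e_z[\chi](\Omega)$. The infimum of the last quantity over $z$ is zero, by the dual definition of $TV$. Hence $\sum e_k\to0$.

By Lemma 2(iv), the windows with $\nu_k\in G_{\eta,N}$ contribute at most $T(C\eta P+o(1))$ to the error. By Lemma 2(i), each remaining window contributes at most

$$CT\big(|D\chi|(B_{\ell T}(Tk))+e_k\big).$$

In such a window, (3) shows that the part of the boundary with $\nu_{\mathcal S}\in G$ has measure at most $2e_k/\theta^2$. So these windows contribute at most $T(C\eta+o(1))$ in total. The constant $C$ does not depend on $\eta$, and $\eta$ was arbitrary. ∎

### B. The Requirement on the Kernel

Theorems 1(b) and 2 both need their extra hypotheses. Take the box kernel on $[-1/2,1/2]^2$ and the band $\mathcal S=\{0<y<1/2\}$, whose excess is zero for small $T$. Replace the jump at $y=0$ with two jumps of height $1/2$ at $y=\pm T/4$. The pixels do not change, and the total variation is still $2$. This value is minimal, because one row of pixels has mean $0$ and another has mean $1$. Yet the error is $T/4$.

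The next result shows that this defect disappears once neighboring kernels overlap enough. We say that $\phi$ has *quartic detectors* if, for every edge $(\nu,t_0)$, some finite combination $v$ of its integer shifts has $W_v(t)$ between two positive multiples of $\min(|t-t_0|,1)^4$. These will be used only in Section V.

**Proposition 1.**

*(i) Let $\phi\in C^1$ be admissible and positive on the closed unit ball. If $e^{\varepsilon|x|^2}\phi(x)$ is log-concave for some $\varepsilon>0$, then $\phi$ is resolving.*

*(ii) Let $\phi_0\in C^1$ be any non-negative, compactly supported function with integral $1$. For all sufficiently large $\lambda$, the kernel $\phi=\lambda^{-n}\phi_0(\cdot/\lambda)$ is resolving. If $\phi_0\in C^3$, it also has quartic detectors for large $\lambda$.*

**Proof.** (i) Put $\psi=\mathcal R_\nu\phi$. Uniformly in $\nu$, the function $\psi$ is bounded below on $[-1,1]$ and $\psi'$ is uniformly continuous. Prékopa's theorem [16] states that marginals of log-concave functions are log-concave. Applied to $e^{\varepsilon(\nu\cdot x)^2}\phi(x)$, it shows that $e^{\varepsilon t^2}\psi(t)$ is log-concave.

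With $a$ as in (5), choose consecutive multiples $s_1\le t_0\le s_2$ of $a$. The function

$$V(t)=\frac{\psi(t-s_2)}{\psi(t_0-s_2)}-\frac{\psi(t-s_1)}{\psi(t_0-s_1)}$$

is the projection of a combination of two shifts of $\phi$, with bounded coefficients. Log-concavity gives $(t-t_0)V(t)\ge0$ for all $t$. Moreover, $V(t_0)=0$ and

$$V'(t_0)=(\log\psi)'(t_0-s_2)-(\log\psi)'(t_0-s_1)\ge2\varepsilon a.$$

Hence $V'\ge\varepsilon a$ on a neighborhood of $t_0$ of fixed size, and $\int_{t_0}^tV\ge c\min(|t-t_0|,1)^2$. Dividing the combination by $c$ gives a detector.

(ii) The Riemann sums $\sum_{k\in\mathbb Z^n}\phi(x-k)$ tend to $1$ uniformly, so $\phi$ is admissible for large $\lambda$. Let $j\in\{1,3\}$ with $\phi_0\in C^j$. Let $\operatorname{supp}\phi_0\subset B_{r_0}$ and $\psi=\mathcal R_\nu\phi_0$. In the variable $\tau=(t-t_0)/\lambda$, the multiples of $a$ form a progression $\tau_i$ with step $a/\lambda$. For a polynomial $g$ of degree at most $j$ and a constant $\Theta>r_0$, put

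$$V_g(\tau)=\frac a\lambda\sum_{|\tau_i|\le\Theta}g(\tau_i)\,\psi(\tau-\tau_i).$$

This is the projection of a finite combination of shifts of $\phi$. On $|\tau|\le\Theta-r_0$, it is a Riemann sum for $g*\psi$. It converges there in $C^j$ as $\lambda\to\infty$, uniformly in $\nu$, $t_0$ and bounded $g$.

On polynomials of degree at most $j$, the map $g\mapsto g*\psi$ is triangular with unit diagonal, and its entries are bounded in terms of $r_0$. For large $\lambda$, we can therefore choose $g$ so that $V_g$ and $\tau^j$ have the same derivatives at $0$ up to order $j$. This choice does not depend on $\Theta$, and $g$ tends to the monic polynomial $g_\infty$ with $g_\infty*\psi=\tau^j$.

Since $j$ is odd, for large $\lambda$ the polynomial $g(\tau)$ has the sign of $\tau$ when $|\tau|\ge\Theta_0$, where $\Theta_0$ depends only on $r_0$. Take $\Theta=\Theta_0+2r_0$. For large $\lambda$, Taylor's formula gives

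$$\tfrac12\le V_g(\tau)/\tau^j\le2\qquad\text{for }0<|\tau|\le\Theta_0+r_0.$$

For larger $|\tau|$, every non-zero term of $V_g(\tau)$ has the sign of $\tau$. Integrating, we find that the edge response is comparable to $\min(|t-t_0|,1)^{j+1}$, uniformly in $(\nu,t_0)$. ∎

Part (i) covers the tensor-product B-splines of degree at least two, dilated by any factor $\lambda\ge1$. Indeed, the one-dimensional B-splines of degrees one and two have the required log-concavity by direct differentiation, and Prékopa's theorem preserves it under convolution. This includes the dilated biquadratic kernels used in [1]. Part (i) also covers the planar radial kernels proportional to $(\lambda^2-|x|^2)_+^\gamma$ with $\lambda,\gamma>1$.

Part (ii) is a sampling density requirement. It asks the PSF to span a fixed number of pixels, and this number does not depend on the scene.

## V. Worst-Case Examples

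In this section $n=2$. Let $\mathcal K_\alpha$ be the class of $C^{1,\alpha}$ shapes with constant $5$ and perimeter at most $3$. The last row of the table in Corollary 1 holds uniformly on $\mathcal K_\alpha$.

**Theorem 3.** *Let $0<\alpha\le1$, and let $m$ be sufficiently large.*

*(a) For every admissible kernel, there are $\mathcal S,\mathcal S'\in\mathcal K_\alpha$ with identical pixels and $|\mathcal S\triangle\mathcal S'|\ge cT^{1+\alpha}$.*

*(b) Let $\phi$ be resolving, positive and real-analytic in an open disc centered at the origin, and zero outside it. There is $\mathcal S\in\mathcal K_\alpha$ with $C^\infty$ boundary for which no solution of $(P_1)$ is binary, and some solution satisfies*

$$\|I-\chi_{\mathcal S}\|_{L^1}\ge cT^{1+\alpha/2}.$$

*If $\phi$ has quartic detectors, every solution satisfies such a bound.*

By Proposition 1, the kernel proportional to $(\lambda^2-|x|^2)_+^4$ meets all of these hypotheses for large $\lambda$.

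**Proof.** We use pixel units and coordinates $(x,y)$. Areas return to the original units on multiplication by $T^2$. For $t_0\in[0,1]$ and a smooth $1$-periodic function $f$, consider the band

$$\mathcal S_f=\{t_0+f(x)<y<t_0+m/2\}.$$

Suppose that $\|f\|_{C^2}\le T^\alpha$. Then $|f'(x)-f'(x')|\le2|Tx-Tx'|^\alpha$, and the two edges are at least $0.4\,m$ apart. So the rescaled band belongs to $\mathcal K_\alpha$.

Put $\Phi_j(x,y)=\sum_{i\in\mathbb Z}\phi(x-i,y-j)$. Passing from $\mathcal S_0$ to $\mathcal S_f$ subtracts from every pixel of row $j$, $|j-t_0|\le m/2$, the same number

$$\Gamma_j(f)=\int_0^1\int_{t_0}^{t_0+f(x)}\Phi_j(x,y)\,dy\,dx.$$

Only a fixed number $J$ of rows can be affected.

*Part (a).* Fix a space of trigonometric polynomials of dimension $J+1$. The Borsuk–Ulam theorem, applied on its sphere $\|f\|_{C^2}=T^\alpha$, gives an $f$ with $\Gamma_j(f)=\Gamma_j(-f)$ for all $j$. The bands $\mathcal S_f$ and $\mathcal S_{-f}$ have the same pixels. Their symmetric difference has area $2m\int_0^1|f|\ge cmT^\alpha$.

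*Part (b), Step 1: a wavy edge with the pixels of a blurred one.* Let $r_1$ be the radius of the disc. Call row $j$ *active* if $|t_0-j|<r_1$, and in that case put

$$x_j=\sqrt{r_1^2-(t_0-j)^2}.$$

Choose $t_0$ so that $|t_0-j|\ne r_1$ for all $j$ and the points $\pm x_j$ are distinct modulo $1$. This excludes only countably many values of $t_0$.

Near $x_j$, every term of every sum $\Phi_{j'}(\cdot,t_0)$ is analytic, except for $\phi(\cdot,t_0-j)$. That term is positive on the left of $x_j$ and zero on the right. Hence the active functions $\Phi_j(\cdot,t_0)$ are linearly independent. The inactive $\Phi_j$ vanish near the line $y=t_0$.

Choose trigonometric polynomials $b_l$ that are biorthogonal on $[0,1]$ to the active functions $\Phi_j(\cdot,t_0)$. The map $(c_l)\mapsto(\Gamma_j(\sum c_lb_l))_j$ is $C^1$, and its derivative at $0$ is the identity. For a small constant $\sigma>0$, let

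$$I_0=\tfrac12(\chi_{\mathcal S_\sigma}+\chi_{\mathcal S_{-\sigma}}).$$

Since $\phi$ is Lipschitz, $\frac12(\Gamma_j(\sigma)+\Gamma_j(-\sigma))=O(\sigma^2)$. The inverse function theorem gives an $f$ with $\|f\|_{C^2}\le C\sigma^2$ such that $\mathcal S=\mathcal S_f$ has exactly the pixels of $I_0$. We take $\sigma=cT^{\alpha/2}$ with $c$ small, so that the rescaled $\mathcal S$ lies in $\mathcal K_\alpha$. Note that $\|I_0-\chi_{\mathcal S}\|_{L^1}=m\sigma$.

*Step 2: the solutions of $(P_1)$.* Let $\zeta(y)$ equal $1$ within distance $m/8$ of $t_0$, equal $-1$ within distance $m/8$ of $t_0+m/2$, and be affine in between. Put $z=(0,\zeta)$. Since $\int z\cdot DI_0=TV(I_0)=2m$, every consistent $I$ satisfies

$$e_z[I](\Omega)=TV(I)-2m+\int_\Omega\zeta'\,(I-I_0).$$

Consider a window $B_\ell(k)$ such that $B_r(k)$ meets the support of $\zeta'$. For large $m$, the image $\chi_{\mathcal S}=I_0$ is constant on this window. We can also choose $\nu=(0,\pm1)$ with $\nu\cdot z\ge-1/2$ there, which gives $e_\nu[I]\le4e_z[I]$. Lemma 2(i), with $p=\xi=0$, yields

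$$\|I-I_0\|_{L^1(B_r(k))}\le Ce_z[I](B_\ell(k)).$$

Since $|\zeta'|\le8/m$, it follows for large $m$ that

$$TV(I)\ge2m+\tfrac12e_z[I](\Omega).$$

Thus $I_0$ is a solution, and it has the claimed error.

Every solution $I$ has $e_z[I]=0$ and equals $I_0$ on the support of $\zeta'$. In particular $DI=z|DI|$, so $I$ depends only on $y$. On $|y-t_0|<3m/8$, it is the distribution function of a probability measure $\mu$ supported in $|y-t_0|\le m/8$. Let $v$ be a detector for a horizontal edge in the latter range. Consistency and (4) give

$$\int W_v\,d\mu=\tfrac12\big(W_v(t_0-\sigma)+W_v(t_0+\sigma)\big). \tag{12}$$

If $I$ were binary, $\mu$ would be a point mass at some $t_1$. For the detector at $t_1$, the left side of (12) would be zero and the right side positive. So no solution is binary.

*Step 3: every solution is blurred.* Put $s(t)=\min(|t-t_0|,1)$. The detector at $t_0$ satisfies $s^2\le W_v\le Cs^2$, because $W_v$ is bounded, has a Lipschitz derivative, and attains its minimum $0$ at $t_0$. Hence (12) gives $\int s^2d\mu\ge c\sigma^2$. A quartic detector gives $\int s^4d\mu\le C\sigma^4$ in the same way. By Hölder's inequality,

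$$\int s\,d\mu\ge\Big(\int s^2d\mu\Big)^{3/2}\Big(\int s^4d\mu\Big)^{-1/2}\ge c\sigma.$$

Therefore

$$\|I-\chi_{\mathcal S}\|_{L^1}\ge m\int|t-t_0|\,d\mu-m\|f\|_\infty\ge cm\sigma.\qquad∎$$

In this example, thresholding $I_0$ at any level in $(0,1)$ gives $\mathcal S_\sigma$ or $\mathcal S_{-\sigma}$, whose error is still of order $T^{1+\alpha/2}$. The smoothing step in the rounding is therefore necessary. The example also shows that no sampling density makes $(P_0)$ and $(P_1)$ equivalent on the whole class $\mathcal K_1$.

## VI. Conclusion

We showed that perimeter minimization recovers every shape with subpixel accuracy, and at the minimax rate for $C^{1,\alpha}$ boundaries, without any Strang–Fix condition. For resolving kernels, the convex relaxation followed by a fixed rounding step achieves the same accuracy. The relaxation itself can be inexact at arbitrarily high densities, because a ripple of amplitude $\sigma^2$ pixels can produce the same measurements as a blur of width $\sigma$ pixels. This square root accounts for the gap between the two rates.

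Our arguments use the compact support of the kernel, and we have not treated PSFs with infinite tails. We do not claim that the rates for shapes with corners are sharp. The bounds hold for all minimizers, so they do not depend on the uniqueness question raised in [1].

## Appendix: Proof of Lemma 2

Let $L$ be a large integer, and put

$$A=\frac{L-r}{\sqrt n}-r-1,\qquad\ell=\sqrt nL+2r+3.$$

Choose $L$ so that $A\ge7r$. If $\phi$ is resolving, also require that the detectors for $|t_0|\le4r$ use only lattice points with $|k|\le A-r$. For part (iv), we run the same argument with a larger $L$ that also satisfies $A-r\ge N$. This defines $\ell'$.

Let $Q$ be an open cube with center $0$, side $2L$ and one axis parallel to $\nu$. We write $t=\nu\cdot x$, regard functions of $t$ as functions of $x$, and put $\phi_k=\phi(\cdot-k)$.

*Step 1: the pixels control the local variation.* With $q$ as in (5), every unit vector $\omega$ satisfies

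$$q\cdot\omega\ge\frac1{\sqrt n}-|\omega-\nu|\ge\frac1{2\sqrt n}-\frac{\sqrt n}2|\omega-\nu|^2.$$

By (3), this gives the inequality between measures

$$|Du|\le2\sqrt n\;q\cdot Du+2n\,e_\nu[u]. \tag{13}$$

Put $\tilde\phi_k(x)=\int_0^1\phi_k(x-sq)\,ds$. These functions are bounded and non-negative, and their sum is at least $c_0$ almost everywhere. For smooth $u$,

$$\int\tilde\phi_k\;q\cdot\nabla u=d_{k+q}(u)-d_k(u).$$

Apply (13) to mollifications of $u$, integrate against $\tilde\phi_k$, and sum over $|k|\le\sqrt nL+r+1$. Passing to the limit gives

$$c_0|Du|(Q)\le C\sum_{|k|\le\sqrt nL+r+1}|d_{k+q}(u)-d_k(u)|+Ce.$$

For these $k$, we have $|d_{k+q}(\chi)-d_k(\chi)|\le\|\phi\|_\infty\,p$. Hence

$$|Du|(Q)\le C(p+e+\xi). \tag{14}$$

Part (i) follows by applying (2) to $u-\chi$.

*Step 2: reduction to monotone profiles.* Let $D'u$ be the component of $Du$ orthogonal to $\nu$. By (3), (14) and the Cauchy–Schwarz inequality,

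$$|D'u|(Q)\le\sqrt{2e\,|Du|(Q)}\le C\delta.$$

Let $\bar u(t)$ be the mean of $u$ over the slice of $Q$ at height $t$. The Poincaré inequality on the slices gives $\|u-\bar u\|_{L^1(Q)}\le C\delta$. The negative part of $\nu\cdot Du$ is at most $e_\nu[u]$, so the negative variation of $\bar u$ is at most $Ce$. Thus there is a non-decreasing function $U$ on $(-L,L)$ with

$$\|u-U\|_{L^1(Q)}\le C\delta.$$

If $u$ is binary, then $|u-\mathbf 1_{U>1/2}|\le2|u-U|$, so we may take $U$ to be a unit step. The same reasoning applied to $\chi$ gives a step $H=\mathbf 1_{t>t_0}$ with $\|\chi-H\|_{L^1(Q)}\le C\delta$. Since $\xi\le\delta$, we obtain

$$\Big|\int\phi_k\,(U-H)\Big|\le C\delta\qquad\text{for }|k|\le L-r. \tag{15}$$

If $u$ is binary, $U-H$ has constant sign. Therefore

$$c_0\|U-H\|_{L^1(B_r)}\le\sum_{|k|\le2r}\Big|\int\phi_k\,(U-H)\Big|\le C\delta.$$

This proves part (ii).

*Step 3: the profile is a blurred edge.* Put $b=2r+1$, and let $|t|\le A$. By (5), some multiple $k$ of $q$ with $|k|\le L-r$ has $\nu\cdot k\in[t+r,t+r+1]$. The kernel $\phi_k$ is then supported between the heights $t$ and $t+b$. Monotonicity and (15) give

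$$U(t)\le\int\phi_kU\le H(t+b)+C\delta.$$

Arguing in the same way from below, we get

$$H(t-b)-C\delta\le U(t)\le H(t+b)+C\delta\qquad\text{for }|t|\le A. \tag{16}$$

If $|t_0|>r+b$, then (16) gives $|U-H|\le C\delta$ on $B_r$, and parts (iii) and (iv) follow at once. We may therefore assume that $|t_0|\le r+b\le4r$.

Replace $U$ by $0$ for $t\le t_0-b$, by $1$ for $t>t_0+b$, and by its truncation to $[0,1]$ in between. By (16), this changes $U$ by at most $C\delta$ on $[-A,A]$. Almost everywhere, the new $U$ is the distribution function of a probability measure $\mu$ on $[t_0-b,t_0+b]$. It satisfies $\|u-U\|_{L^1(B_r)}\le C\delta$, and (15) still holds for $|k|\le A-r$.

Since $|t_0|\le4r$, the distance in $L^1(B_{5r})$ from $H$ to the constants is bounded below. The Poincaré inequality for $\chi$ then gives

$$1\le C_0|D\chi|(B_{5r})+C\delta, \tag{17}$$

where $C_0$ does not depend on $L$.

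*Step 4: proof of (iii).* Put $M_i=\int(t-t_0)^i\,d\mu$ for $i=1,2$. Apply (4) to the detector for $(\nu,t_0)$. By (15), and because $\mu$ is supported within distance $b$ of $t_0$,

$$M_2\le C\delta.$$

If $F$ is Lipschitz and vanishes outside $B_{7r}$, then $\mathcal R_\nu F$ and its Lipschitz constant are bounded by $C\,\mathrm{Lip}(F)$. Taylor's formula in (4) gives

$$\Big|\int F\,(H-U)-\mathcal R_\nu F(t_0)\,M_1\Big|\le C\,\mathrm{Lip}(F)\,M_2. \tag{18}$$

First take $F=\sum_{|k|\le6r}\phi_k$. This function is non-negative, and it is at least $c_0$ on $B_{5r}$, so $\mathcal R_\nu F(t_0)\ge c$. Then (15) and (18) give $|M_1|\le C\delta$. For a general $F$ that vanishes outside $B_r$, (18) now yields

$$\Big|\int F\,(u-H)\Big|\le C\,\mathrm{Lip}(F)\,\delta.$$

Finally, using (17) in the last step,

$$\|U-H\|_{L^1(B_r)}\le C\int|t-t_0|\,d\mu\le C\sqrt\delta\le C\big(\sqrt{p\delta}+\delta\big).$$

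*Step 5: proof of (iv).* Let $\Sigma$ be the support of the measure $\phi\,dx$. By compactness,

$$c_\eta=\min_{x\in\Sigma}\int_{B_\eta(x)}\phi>0.$$

Let $\beta=\max_{x\in\Sigma}\nu\cdot x$. Since $\nu\in G_{\eta,N}$, there is $k$ with $|k|\le N$ and

$$t_0-2\eta<\nu\cdot k+\beta<t_0.$$

Then $\int\phi_kH=0$, while $\phi_k$ has mass at least $c_\eta$ above the height $t_0-3\eta$. As $U$ is non-negative and non-decreasing, (15) gives $c_\eta U(t_0-3\eta)\le C'\delta'$. The symmetric argument gives $c_\eta(1-U(t_0+3\eta))\le C'\delta'$.

So $|U-H|\le C'\delta'$ outside a slab of width $6\eta$, and $|U-H|\le1$ inside it. Hence

$$\|U-H\|_{L^1(B_r)}\le C\eta+C'\delta',$$

where $C$ depends only on $r$ and $n$. Multiplying the first term by the right side of (17) proves part (iv). ∎
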